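\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\DeclareMathOperator{\sign}{sign}

\title{Robustness of the Spectral Tabular Watermark:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watermarks make synthetic tables traceable, provided that the signal survives
later perturbation. For the spectral watermark \textsc{Tab-Drw}, the main
guarantee of this kind is a lower bound of Zhao, Li, Song, Long and Su on the
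expected Z-score under Gaussian noise. Its proof treats the modified Fourier
coefficients as if they were selected independently of their size. In that model
we give a short proof of the bound for all parameter values and all covariance
matrices. A selected coefficient is misread exactly when a planar standard
Gaussian vector falls in a wedge, so the expected Z-score is determined by two
angles per coefficient. The algorithm itself selects the smallest coefficients,
and for that rule we show that the bound as stated is false, for example on a
table with 13 columns. We replace it by an asymptotically sharp bound. It follows
that the original inequality remains true when the selected fraction $\gamma$ is
at least $2/3$, and has counterexamples for every $0<\gamma\le 2/\pi$.
\end{abstract}

\textbf{Keywords:} Watermarking, Synthetic Tabular Data, Robustness, Order
Statistics

\textbf{Mathematics Subject Classification (2020):} Primary 62H15; Secondary
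60E15, 62G30.

\section{Introduction}\label{sec:intro}

Synthetic tables are often shared in place of sensitive records, and their owners
need a way to recognize them after release. A watermark serves this purpose by
hiding a statistical signal that a key holder can test for. Since a recipient can
add noise at almost no cost, one wants a proof that the signal survives noise.

The scheme \textsc{Tab-Drw} of \citet{zhao} takes an $N\times p$ table and works
with $m=\lfloor(p-1)/2\rfloor$ Fourier coefficients in each row. It selects a
fraction $\gamma$ of them, and multiplies a selected coefficient by $-\delta$ if
its sign disagrees with a secret bit. The detector reports a standardized count
$Z$ of agreements. Suppose that the rows are $\mathcal N(0,\Sig)$ and that every
cell receives independent $\mathcal N(0,\sigma^2)$ noise. The main theorem of
that paper, its Theorem~2, asserts that for all $\gamma\in[0,1]$ and
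$\delta,\sigma>0$,
\begin{equation}\label{eq:main}
\E[Z]\ \ge\ \sqrt{mN}\,\gamma\,\bigl[1-\I(\sigma)-\I(\sigma/\delta)\bigr],
\end{equation}
where
\begin{equation}\label{eq:I}
\I(s)=\frac{\Phi(r_0)-\frac12}{r_0}+\frac{1-\Phi(r_1)}{r_1}
+\frac{1}{\sqrt{8\pi e}}
\left[E_1\Bigl(\frac{r_0^2-1}{2}\Bigr)-E_1\Bigl(\frac{r_1^2-1}{2}\Bigr)\right].
\end{equation}
Here $r_0=\sqrt{1+\lambda_{\min}/s^2}$ and $r_1=\sqrt{1+\lambda_{\max}/s^2}$ are
formed from the extreme eigenvalues of $\Sig$, the function $\Phi$ is the
standard normal CDF, and $E_1(u)=\int_u^\infty e^{-z}z^{-1}\,dz$. We give a
simpler proof of \eqref{eq:main} and examine the selection rules for which it is
true.

\subsection{Existing Work}

Tabular watermarks are inserted either during sampling \citep{zhu,fang} or by
editing a finished table \citep{he,ngo,cui}. \textsc{Tab-Drw} belongs to the
second group. The only proof of \eqref{eq:main} known to us is the original one
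\citep[Appendix~E]{zhao}. It posits, for large $p$, a three-case law for each
watermarked coefficient. It then bounds the probability of a sign flip by
combining a Gaussian tail estimate with an envelope of half-normal densities.
Integrating over three ranges produces the three terms of \eqref{eq:I}. We keep
its reduction to single coefficients and replace the rest.

Our tools are classical. Computing the Gaussian measure of a wedge from its angle
goes back to \citet{sheppard}, and the polar integral in Appendix~\ref{app:cor}
is of the kind used by \citet{craig}. The truncation in Appendix~\ref{app:quant}
is the device of \citet{lai} for dependent order statistics; see also
\citet[Chapter~5]{rychlik}. For image watermarks, exact flip probabilities under
Gaussian noise are computed by \citet{gesny}.

\subsection{Our Contribution}

\begin{enumerate}
\item \textbf{A short proof.} The three-case law is the law obtained when
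coefficients are selected independently of the data. Under it, one wedge gives
$\E[Z]$ exactly, and \eqref{eq:main} follows over its whole parameter range
(Theorem~\ref{thm:main}). The resulting bound is stronger than \eqref{eq:main}
and does not involve $\lambda_{\max}$, $\Phi$ or $E_1$. These appear only in a
final comparison with \eqref{eq:I}.

\item \textbf{A counterexample.} The algorithm selects the \emph{smallest}
coefficients, and the three-case law does not describe this rule, even for large
$p$. Read literally, for this rule and all $\gamma$, inequality \eqref{eq:main}
is false (Proposition~\ref{prop:counter}). That version therefore has no proof.

\item \textbf{A corrected theorem.} For the algorithm's own rule we prove an
asymptotically sharp bound (Theorem~\ref{thm:quant}). It yields \eqref{eq:main}
unchanged for $\gamma\ge2/3$. The constant $2/3$ cannot be lowered to
$2/\pi\approx0.637$ (Corollary~\ref{cor:range}).
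\end{enumerate}

\subsection{Organization of the Paper}

Section~\ref{sec:method} describes the watermark and the two selection rules.
Section~\ref{sec:analysis} states the results, and Section~\ref{sec:discussion}
discusses their consequences and limits. Appendix~\ref{app:proofs} contains the
proofs, which use no result of \citet{zhao}. The short proof is
Appendix~\ref{app:main}, and it does not depend on the later subsections.

\section{Method}\label{sec:method}

As in the analysis of \citet{zhao}, we work with a table that has already been
normalized, and we omit rounding, clipping and refitting. Throughout, $p\ge3$.

\subsection{Watermark Embedding}

\begin{defn}[Effective coefficients]
For a row $\bm x\in\mathbb R^p$ and $t=1,\dots,m$, let
\[
u_t=\langle\bm e_t,\bm x\rangle,\qquad
\bm e_t=-\sqrt{2/p}\,\bigl(\sin(2\pi tn/p)\bigr)_{n=0}^{p-1}.
\]
\end{defn}

Thus $u_t/\sqrt2$ is the imaginary part of the $t$-th coefficient of the unitary
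discrete Fourier transform of $\bm x$. The vectors $\bm e_1,\dots,\bm e_m$ are
orthonormal, because $2\sin a\sin b=\cos(a-b)-\cos(a+b)$ and
$\sum_{n=0}^{p-1}\cos(2\pi jn/p)=0$ for integers $0<|j|<p$.

Each row comes with secret bits, written as signs $b_1,\dots,b_m\in\{\pm1\}$, and
with a selected set $S\subseteq\{1,\dots,m\}$. The watermarked row
$\bm x^{\mathrm{wm}}$ is obtained by replacing $u_t$ with $-\delta u_t$ whenever
$t\in S$ and $b_tu_t<0$. All other components are kept. Equivalently,
\begin{equation}\label{eq:embed}
b_tu_t^{\mathrm{wm}}=
\begin{cases}
\max(b_tu_t,\,-\delta\,b_tu_t),&t\in S,\\
b_tu_t,&t\notin S.
\end{cases}
\end{equation}

\begin{defn}[Selection rules]
Under \emph{independent selection}, $S$ is drawn afresh for each row,
independently of the data, the bits and the noise, with $\Prob(t\in S)=\gamma$
for every $t$. Under \emph{quantile selection}, $S$ indexes the
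$k=\lceil\gamma m\rceil$ smallest of $|u_1|,\dots,|u_m|$.
\end{defn}

Quantile selection is the rule in equation~(2) of \citet{zhao}. Independent
selection gives the law used in their proof (Remark~\ref{rem:three}). The two
rules coincide at $\gamma=1$.

\subsection{Watermark Detection}

For a released row $\bm x^{\mathrm{wm}}+\bm\varepsilon$, put
\[
A_t=\sign\bigl(b_t\langle\bm e_t,\bm x^{\mathrm{wm}}+\bm\varepsilon\rangle\bigr),
\]
and write $A_{i,t}$ for its value in row $i$. Under Gaussian noise these values
are $\pm1$ almost surely. If $T$ of them equal $1$, the standard Z-score is
\begin{equation}\label{eq:Z}
Z=\frac{T-mN/2}{\sqrt{mN/4}}
 =\frac1{\sqrt{mN}}\sum_{i=1}^N\sum_{t=1}^mA_{i,t}.
\end{equation}

\section{Analysis on Robustness}\label{sec:analysis}

The following setting is Assumption~2 of \citet{zhao}, together with the
idealization of the bits made in their Lemma~3 and in their proof of
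\eqref{eq:main}.

\begin{assumption}[Gaussian rows and fair bits]\label{ass}
The rows are i.i.d.\ $\mathcal N(0,\Sig)$ with $\Sig$ positive definite. The
noise entries are i.i.d.\ $\mathcal N(0,\sigma^2)$. The bits are i.i.d., fair
and known to the detector. The rows, the noise and the bits are mutually
independent.
\end{assumption}

Under this assumption $u_t\sim\mathcal N(0,\lambda_t)$, where
$\lambda_t=\bm e_t^\top\Sig\bm e_t\ge\lambda_{\min}$. The vector
$(u_1,\dots,u_m)$ has a density, so ties among the $|u_t|$ have probability zero.

\subsection{Robustness under Independent Selection}

\begin{theorem}[Exact expected Z-score]\label{thm:main}
Under Assumption~\ref{ass} and independent selection, for all $\gamma\in[0,1]$
and $\delta,\sigma>0$,
\begin{equation}\label{eq:exact}
\E[Z]=\gamma\sqrt{\frac Nm}\,\sum_{t=1}^m
\left[1-\frac1\pi\arctan\frac{\sigma}{\sqrt{\lambda_t}}
       -\frac1\pi\arctan\frac{\sigma}{\delta\sqrt{\lambda_t}}\right].
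\end{equation}
Moreover, $\frac1\pi\arctan(s/\sqrt{\lambda_{\min}})\le\I(s)$ for all $s>0$.
Consequently, \eqref{eq:main} holds.
\end{theorem}

\begin{remark}[The three-case law]\label{rem:three}
The original proof takes $b_tu_t^{\mathrm{wm}}$ to be a mixture of the laws of
$|u_t|$, $\delta|u_t|$ and $-|u_t|$, with weights $\frac12$, $\frac\gamma2$ and
$\frac{1-\gamma}2$. By \eqref{eq:embed}, this is exactly its law under
independent selection. Since $\E[Z]$ depends only on these marginal laws and on
$\sigma$, Theorem~\ref{thm:main} covers every situation in which that premise
holds.
\end{remark}

\subsection{Robustness under Quantile Selection}

Small coefficients are the ones whose signs noise changes most easily. Selecting
them can therefore give a weaker signal than \eqref{eq:main} predicts.

\begin{proposition}[Counterexample]\label{prop:counter}
Under Assumption~\ref{ass} and quantile selection, let $\Sig=\mathbf I_p$ and
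$\delta=\sigma=1$. Then
\[
\frac{\E[Z]}{\sqrt{mN}}=\frac{k(k+1)}{2m(m+1)},
\]
whereas \eqref{eq:main} asserts the lower bound $\gamma(1-1/\sqrt2)$. In
particular, \eqref{eq:main} fails for $p=13$, $\gamma=1/2$ and every $N$. For
$\gamma=1/m$, the ratio of its left side to its right side tends to $0$ as
$m\to\infty$.
\end{proposition}

To state the correct bound, let $G\sim\mathcal N(0,1)$ and $h(x)=2\Phi(x)-1$, so
that $h(x)=\Prob(|G|\le x)$ for $x\ge0$. Define $\tau\in[0,\infty]$ by
$h(\tau)=\gamma$, and set
\[
J_\gamma(s)=\E\bigl[h(|G|/s)\,\mathbf 1\{|G|\le\tau\}\bigr],\qquad s>0.
\]

\begin{theorem}[Sharp bound for quantile selection]\label{thm:quant}
Under Assumption~\ref{ass} and quantile selection, for all $\gamma\in[0,1]$ and
$\delta,\sigma>0$,
\begin{equation}\label{eq:quant}
\frac{\E[Z]}{\sqrt{mN}}\ \ge\
\frac12\left[J_\gamma\Bigl(\frac{\sigma}{\sqrt{\lambda_{\min}}}\Bigr)
+J_\gamma\Bigl(\frac{\sigma}{\delta\sqrt{\lambda_{\min}}}\Bigr)\right].
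\end{equation}
If $\Sig=\mathbf I_p$, the two sides differ by at most
$\frac1{2\sqrt m}+\frac1m$.
\end{theorem}

\begin{corollary}[Range of the original bound]\label{cor:range}
Consider Assumption~\ref{ass} with quantile selection.
\begin{enumerate}
\item If $2/3\le\gamma\le1$, then \eqref{eq:main} holds for all $N$, $p$, $\Sig$
and $\delta,\sigma>0$.
\item If $0<\gamma\le2/\pi$, then there is a $\sigma>0$ such that
\eqref{eq:main} fails for $\Sig=\mathbf I_p$, $\delta=1$ and all sufficiently
large $p$.
\end{enumerate}
\end{corollary}

\begin{remark}[Quantile conventions]
The choice $k=\lceil\gamma m\rceil$ corresponds to inverting the empirical CDF.
Linear interpolation gives $k=\lfloor\gamma(m-1)\rfloor+1$ instead, and the
negative results are unaffected. The two examples in
Proposition~\ref{prop:counter} still have $k=3$ and $k=1$, and the second part of
Corollary~\ref{cor:range} uses only $|k-\gamma m|\le1$. The positive results hold
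under any convention with $k/m$ in place of $\gamma$.
\end{remark}

\begin{remark}[Numerical illustration]
For the example $(N,p)=(1000,11)$, $\Sig=\mathbf I_p$, $\gamma=\delta=1/2$ of
\citet{zhao}, we obtain the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$\sigma=0.1$&$\sigma=0.5$&$\sigma=1$\\
\midrule
Right side of \eqref{eq:main}&30.13&14.95&7.04\\
$\E[Z]$ under independent selection&32.01&21.30&14.06\\
Lower bound under quantile selection&35.7&17.1&9.5\\
\bottomrule
\end{tabular}
\end{center}
The last row applies \eqref{eq:quant} with $\gamma=k/m=3/5$. For $s<1$ it uses
$J_\gamma(s)\ge\gamma-\frac2\pi\arctan s$, which is \eqref{eq:polar} below. For
$s\ge1$ it uses $J_\gamma(s)\ge J_\gamma(1)/s=\gamma^2/(2s)$, by concavity of $h$
on $[0,\infty)$. Thus the three lower bounds reported for this example remain
valid under quantile selection.
\end{remark}

\section{Discussion}\label{sec:discussion}

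Under the law assumed in its original proof, \eqref{eq:main} is a consequence of
rotation invariance. For the rule that \textsc{Tab-Drw} specifies, it should be
restricted to large $\gamma$ or replaced by \eqref{eq:quant}. The difference
matters most for small $\gamma$: since $J_\gamma(1)=\gamma^2/2$, the surviving
signal can be quadratic in $\gamma$ rather than linear.

Two other statements of \citet{zhao} rest on the three-case law. Their
sample-size corollary uses \eqref{eq:main} only as a bound on the mean in
Hoeffding's inequality, so \eqref{eq:quant} can be substituted there. Their
sub-Gaussian Theorem~3, applied to standard Gaussian rows with
$\delta=\sigma=1$, asserts $\E[Z]\ge c\gamma\sqrt{mN}$ with $c>0$ independent of
$p$ and $\gamma$. Under quantile selection, Proposition~\ref{prop:counter} with
$\gamma=1/m$ contradicts this too. Their experiments do not depend on these
bounds.

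Two questions are left open. We have not located the point between $2/\pi$ and
$2/3$ at which \eqref{eq:main} becomes valid for quantile selection. Also, the
deployed scheme computes its bits from row ranks and recomputes them from the
noisy table. Like the original analysis, ours does not cover the resulting
dependence and bit errors.

\appendix

\section{Theoretical Analysis and Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{The wedge.} Fix a row and an index $t$. The variables
$V=b_tu_t/\sqrt{\lambda_t}$ and
$W=b_t\langle\bm e_t,\bm\varepsilon\rangle/\sigma$ are independent standard
normals, and the pair is independent of $S$. Given $t\notin S$, the sign
$A_t=\sign(\sqrt{\lambda_t}\,V+\sigma W)$ has mean zero. Given $t\in S$,
\eqref{eq:embed} shows that $A_t=-1$ exactly when
\[
\sigma W<-\sqrt{\lambda_t}\,\max(V,-\delta V).
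\]
This region is a wedge at the origin around the negative $W$-axis. Its two sides
make angles $\alpha=\arctan(\sigma/\sqrt{\lambda_t})$ and
$\beta=\arctan(\sigma/(\delta\sqrt{\lambda_t}))$ with that axis. By rotation
invariance, it has probability $(\alpha+\beta)/(2\pi)$. Hence
$\E[A_t]=\gamma\,[1-(\alpha+\beta)/\pi]$, and \eqref{eq:Z} gives
\eqref{eq:exact}.

\medskip\noindent
\textbf{Comparison with $\I$.} Let $\varphi=\Phi'$ and $Q=1-\Phi$. The first two
terms of \eqref{eq:I} add up to $1/(2r_0)+Q(r_1)/r_1-Q(r_0)/r_0$. The
substitution $z=(r^2-1)/2$ turns the third into
$\int_{r_0}^{r_1}r\varphi(r)/(r^2-1)\,dr$. Since $(Q/r)'=-\varphi/r-Q/r^2$,
\[
\I(s)-\frac1{2r_0}
=\int_{r_0}^{r_1}\left[\frac{\varphi(r)}{r^3-r}-\frac{Q(r)}{r^2}\right]dr\ \ge\ 0,
\]
where the inequality holds because $r>1$ and
$rQ(r)\le\int_r^\infty x\varphi(x)\,dx=\varphi(r)$. For
$\theta=\arctan(s/\sqrt{\lambda_{\min}})$ we have $\sin\theta=1/r_0$. By
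concavity of the sine on $[0,\pi/2]$,
\begin{equation}\label{eq:compare}
\I(s)\ \ge\ \frac{\sin\theta}2\ \ge\ \frac\theta\pi .
\end{equation}
As $\lambda_t\ge\lambda_{\min}$, applying this to \eqref{eq:exact} with
$s=\sigma$ and $s=\sigma/\delta$ proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
We first derive a formula valid for all $\Sig$, $\delta$ and $\sigma$ under
quantile selection. Given the row $\bm x$, the set $S$ is fixed and $b_tu_t$
equals $\pm|u_t|$ with equal probability. Also
$\E[\sign(a+\sigma G)]=h(a/\sigma)$, which is odd in $a$. By \eqref{eq:embed},
\[
\E[A_t\mid\bm x]
=\tfrac12\,\mathbf 1\{t\in S\}\,
\bigl[h(|u_t|/\sigma)+h(\delta|u_t|/\sigma)\bigr].
\]
Therefore
\begin{equation}\label{eq:M}
\frac{\E[Z]}{\sqrt{mN}}=\frac{M(\sigma)+M(\sigma/\delta)}2,
\qquad
M(s)=\frac1m\,\E\sum_{t\in S}h(|u_t|/s).
\end{equation}

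Now let $\Sig=\mathbf I_p$ and $\delta=\sigma=1$. The $u_t$ are independent
standard normals, so the $h(|u_t|)$ are independent and uniform on $(0,1)$. The
$j$-th smallest of them has mean $j/(m+1)$. Summing over $j\le k$ gives
$M(1)=k(k+1)/(2m(m+1))$. In \eqref{eq:I} we have $r_0=r_1=\sqrt2$, so
$2\I(1)=1/\sqrt2$.

For $p=13$ and $\gamma=1/2$ we have $m=6$ and $k=3$. Then \eqref{eq:main} reads
$\frac17\ge\frac12(1-1/\sqrt2)$, which is equivalent to $49\ge50$. For
$\gamma=1/m$ we have $k=1$, so $M(1)/\gamma=1/(m+1)\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}\label{app:quant}

\begin{proof}
Fix $s>0$, and put $\rho=s/\sqrt{\lambda_{\min}}$ and $c=h(\tau/\rho)\in[0,1]$.
Each variable $H_t=h\bigl(|u_t|/(\rho\sqrt{\lambda_t})\bigr)$ has the law of
$h(|G|/\rho)$ and satisfies $H_t\le h(|u_t|/s)$. Since $H_t\ge c-(c-H_t)_+$ and
$|S|\ge\gamma m$,
\[
\sum_{t\in S}h(|u_t|/s)\ \ge\ \gamma mc-\sum_{t=1}^m(c-H_t)_+ .
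\]
Taking expectations and using $\Prob(|G|\le\tau)=\gamma$, we get
\[
M(s)\ \ge\ \gamma c-\E\bigl[(c-h(|G|/\rho))\,\mathbf 1\{|G|\le\tau\}\bigr]
=J_\gamma(\rho).
\]
Together with \eqref{eq:M}, this proves \eqref{eq:quant}.

If $\Sig=\mathbf I_p$, let $S'=\{t:|u_t|\le\tau\}$. Replacing $S$ by $S'$ in the
definition of $M(s)$ gives exactly $J_\gamma(s)$. One of $S$ and $S'$ contains
the other, each summand lies in $[0,1]$, and $|S'|$ is binomial with parameters
$(m,\gamma)$. Hence
\[
|M(s)-J_\gamma(s)|\le\frac{\E\bigl||S'|-k\bigr|}{m}
\le\frac{\sqrt{m\gamma(1-\gamma)}+|k-\gamma m|}{m}
\le\frac1{2\sqrt m}+\frac1m.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:range}}\label{app:cor}

\begin{proof}
Let $G'$ be an independent copy of $G$, and write
$(|G'|,|G|)=(R\cos\omega,R\sin\omega)$. The angle $\omega$ is uniform on
$(0,\pi/2)$ and independent of $R$, and $\Prob(R\le r)=1-e^{-r^2/2}$. For
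$0<\theta<\pi/2$,
\begin{equation}\label{eq:polar}
J_\gamma(\tan\theta)=\Prob(|G|\le\tau,\ \omega\ge\theta)
\ \ge\ \gamma-\frac{2\theta}\pi .
\end{equation}
The probability here equals
$\frac2\pi\int_\theta^{\pi/2}\bigl(1-e^{-\tau^2/(2\sin^2\omega)}\bigr)\,d\omega$.
Thus $D(\theta)=J_\gamma(\tan\theta)-\gamma(1-\sin\theta)$ extends continuously
to $[0,\pi/2]$, with $D(0)=D(\pi/2)=0$ and
\begin{equation}\label{eq:Dprime}
D'(\theta)=\gamma\cos\theta-\frac2\pi+\frac2\pi\,e^{-\tau^2/(2\sin^2\theta)} .
\end{equation}

\medskip\noindent
\textbf{Part 1.} It suffices to show that $D\ge0$. Indeed, \eqref{eq:compare}
then gives $J_\gamma(s/\sqrt{\lambda_{\min}})\ge\gamma(1-2\I(s))$, and
\eqref{eq:quant} implies \eqref{eq:main}. The ratio $J_\gamma(s)/\gamma$ is the
mean of an increasing function of $|G|$ given $|G|\le\tau$, so it is
nondecreasing in $\gamma$. We may therefore take $\gamma=2/3$. Then $\tau<1$,
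since $h(1)>0.68$.

On $[0,\pi/6]$, concavity gives $\sin\theta\ge3\theta/\pi$, so \eqref{eq:polar}
yields $D(\theta)\ge\frac23\sin\theta-\frac{2\theta}\pi\ge0$.

On $[\pi/6,\pi/2]$, regard \eqref{eq:Dprime} as a function of
$w=\sin^2\theta\in[\frac14,1]$. This function is concave: $\sqrt{1-w}$ is
concave, and the second derivative of $e^{-\tau^2/(2w)}$ has the sign of
$\tau^2-4w<0$. At $w=\frac14$ its value exceeds
$\frac1{\sqrt3}-\frac2\pi(1-e^{-2})>0.577-0.551>0$. Hence $D'$ changes sign at
most once on this interval, from positive to negative. It follows that
$D\ge\min\{D(\pi/6),D(\pi/2)\}=0$ there.

\medskip\noindent
\textbf{Part 2.} If $0<\gamma\le2/\pi$, then $\tau>0$, and \eqref{eq:Dprime}
gives
\[
D'(\theta)\le\frac2\pi\Bigl(\cos\theta-1+e^{-\tau^2/(2\sin^2\theta)}\Bigr)<0
\]
for small $\theta>0$, because the exponential is $o(\theta^2)$. Fix $\theta$
with $D(\theta)<0$, and take $\sigma=\tan\theta$, $\delta=1$ and
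$\Sig=\mathbf I_p$. Then $2\I(\sigma)=\sin\theta$, so \eqref{eq:main} asserts
that $\E[Z]/\sqrt{mN}\ge\gamma(1-\sin\theta)$. By Theorem~\ref{thm:quant}, the
left side tends to $J_\gamma(\tan\theta)<\gamma(1-\sin\theta)$ as $p\to\infty$.
\end{proof}

\end{document}
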